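\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}_N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Variance Reduction for\\ Quasi-Monte Carlo Graph Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{qgrf} that \emph{antithetic termination} of random walks lowers the variance of \emph{graph random features} (GRFs). A one-step recursion shows that any square-integrable function has nonpositive covariance across an antithetic pair of walks. Applying this at each of the two starting nodes gives the theorem, with no spectral decomposition, case analysis or perturbation theory. The original statement asks for a small termination probability or a small spectral radius. Our argument needs neither: on every connected weighted graph, the variance strictly decreases whenever it is finite. The same proof covers larger ensembles of coupled walkers, and shows that the coupling cannot increase the variance for other graph kernels.
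\end{abstract}

\section{Introduction and related work}
\label{sec:intro}

Kernels on the nodes of a graph are typically functions of a weighted adjacency matrix $\U$, and computing them exactly is expensive for large graphs. \emph{Graph random features} (GRFs) \citep{grf} replace this computation by sampling. Each node releases several random walkers, which stop with probability $p$ at each step and leave weighted deposits along the way. Dot products of the resulting vectors estimate the entries of $(\I-\U)^{-2}$ without bias. \citet{ggrf} extended the construction to other power series in $\U$.

Following the classical idea of antithetic variates \citep{hm}, \citet{qgrf} proposed pairing the walkers and making their stopping decisions negatively correlated. They call the result \emph{quasi-Monte Carlo GRFs} (q-GRFs). Their main result, Theorem 3.2, states that on any graph q-GRFs have lower variance than GRFs if either $p$ or the spectral radius $\rho(\U)$ is small enough. Their argument expands the second moment over quadruples of walks and sorts the terms into three cases. It then diagonalises $\U$ and studies the definiteness of three matrices, two of them perturbatively. Irregular graphs, unequal weights and other transition rules are treated in turn afterwards.

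We know of no other proof. Later work has coupled the directions of walkers \citep{repel} and optimised the coupling of their lengths \citep{couplings}; the latter paper describes the guarantees for antithetic termination as asymptotic and specific to particular kernels. \citet{fl} tested antithetic termination on other kernels, with mixed empirical results. Standard guarantees for antithetic sampling assume a monotone integrand \citep[see e.g.][]{cm}, and a signed combination of deposits need not be monotone in the length of the walk.

This leads us to ask: \textbf{does the variance reduction depend on the graph at all?} It does not. While both walkers of a pair survive, stopping shifts the expected output of each by the same amount. The negative covariance of the two stopping decisions is therefore multiplied by a square, whatever the output may be.

\textbf{Sec.~\ref{sec:prelim}} fixes notation. \textbf{Sec.~\ref{sec:qgrf}} recalls the coupling, states the results and outlines the argument. \textbf{Sec.~\ref{sec:examples}} works through examples. The complete proof of the main theorem occupies \textbf{Apps~\ref{app:pair} and \ref{app:main}}.

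\section{Graph kernels and random features}
\label{sec:prelim}

\subsection{The regularised Laplacian kernel}

Let $G$ be an undirected graph on the nodes $1,\dots,N$. Its weighted adjacency matrix $\U$ is real and symmetric, with $U_{xy}\neq0$ exactly on the edges. Weights may have either sign. As usual for GRFs, we assume $\rho(\U)<1$. The matrix to be estimated is
\[
\mathbf K\coloneqq(\I-\U)^{-2}.
\]
For a normalised Laplacian $\widetilde{\mathbf L}$, the $2$-regularised Laplacian kernel $(\I+\sigma^2\widetilde{\mathbf L})^{-2}$ equals $(1+\sigma^2)^{-2}\mathbf K$ with $\U=\frac{\sigma^2}{1+\sigma^2}(\I-\widetilde{\mathbf L})$.

We take $G$ to be connected, with $N\geq2$. Nothing is lost, because walks stay within their components. For nodes in different components, or for an isolated node, the estimators below are constant.

\subsection{The GRF estimator}

Fix $p\in(0,1)$ and put $q\coloneqq1-p$. Fix any transition matrix $\mathbf P$ that is positive exactly on the edges. A \emph{walker} from node $i$ consists of two independent objects:
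\begin{itemize}
\item a \emph{trajectory} $v_0=i,v_1,v_2,\dots$, which is a Markov chain with transition matrix $\mathbf P$;
\item a sequence of i.i.d.\ \emph{termination random variables} (TRVs) $t_0,t_1,\dots$, uniform on $[0,1)$.
\end{itemize}
We call $\xi_n\coloneqq\mathbb I(t_n<p)$ its $n$th \emph{coin}. Its \emph{walk} is $\omega=(v_0,\dots,v_L)$, where $L\coloneqq\min\{n\geq0:\xi_n=1\}$. Writing $e_x$ for the $x$th coordinate vector, the walk deposits
\[
\psi(\omega)\coloneqq\sum_{n=0}^{L}\Bigl(\prod_{k=1}^{n}\frac{U_{v_{k-1}v_k}}{q\,P_{v_{k-1}v_k}}\Bigr)e_{v_n}\in\R^N .
\]
The GRF $\phi(i)$ is the average of $\psi$ over $m$ independent walkers from $i$, and the estimator of $K_{ij}$ is $\phi(i)^\top\phi(j)$. The two factors always use independent sets of walkers. As in \citet{qgrf}, this includes the case $i=j$.

Summing over trajectories gives $\E[\psi(\omega)\mid L=\ell]=\sum_{n\leq\ell}q^{-n}\U^ne_i$. Hence, whenever $\psi(\omega)$ is integrable,
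\begin{equation}\label{eq:mean}
\mu_i\coloneqq\E\psi(\omega)=\sum_{\ell\geq0}pq^\ell\sum_{n\leq\ell}q^{-n}\U^ne_i=\sum_{n\geq0}\U^ne_i=(\I-\U)^{-1}e_i ,
\end{equation}
where the double series converges absolutely because $\rho(\U)<1$. The estimator then has mean $\mu_i^\top\mu_j=K_{ij}$ \citep{grf}.

\section{Antithetic termination and its variance}
\label{sec:qgrf}

\begin{definition}[Antithetic pair; \citealp{qgrf}]\label{def:pair}
Two walkers from the same node form an \emph{antithetic pair} if their TRVs satisfy $t_n'=t_n+\frac12\bmod1$ for all $n$. The two trajectories and the sequence $(t_n)$ are mutually independent.
\end{definition}

The q-GRF $\widetilde\phi(i)$ is the average of $\psi$ over $m$ walkers from $i$, arranged in $\lfloor m/2\rfloor$ independent antithetic pairs, with one further independent walker if $m$ is odd.

The law of each walker is unchanged by the coupling, and the pairs of coins $(\xi_n,\xi_n')$ are i.i.d.\ in $n$. If $p\leq\frac12$ the two coins cannot both be $1$, and if $p\geq\frac12$ they cannot both be $0$. Thus
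\begin{equation}\label{eq:coins}
\kappa\coloneqq-\Cov(\xi_n,\xi_n')=\min(p,q)^2>0,
\qquad
r\coloneqq\Pr(\xi_n=\xi_n'=0)\leq q .
\end{equation}

\subsection{Theoretical results}

We say that a random variable has \emph{infinite variance} if it is not square integrable.

\begin{theorem}[Antithetic termination always helps]\label{thm:main}
Take any $G$, $\U$ and $\mathbf P$ as in Sec.~\ref{sec:prelim}, any $p\in(0,1)$, any $m\geq2$ and any nodes $i,j$. Either the GRF and q-GRF estimators of $K_{ij}$ both have infinite variance, or both are unbiased and
\[
\Var\bigl(\widetilde\phi(i)^\top\widetilde\phi(j)\bigr)<\Var\bigl(\phi(i)^\top\phi(j)\bigr)<\infty .
\]
\end{theorem}

This contains both regimes of Theorem 3.2 of \citet{qgrf}, small $p$ and small $\rho(\U)$. Finiteness of the variance is implicit there, and Sec.~\ref{sec:finite} shows that the first alternative can occur for arbitrarily small $p$.

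The offset $\frac12$ can be varied. In an \emph{offset ensemble}, the $m$ walkers from a node are divided into independent groups. Within a group, the TRVs are fixed shifts modulo $1$ of a common sequence. Trajectories remain independent of everything else.

\begin{corollary}[Other offsets and larger ensembles]\label{cor:offsets}
Suppose that the GRF estimator has finite variance. At both nodes, use an offset ensemble in which any two walkers of the same group have an offset $\Delta\in[pq,1-pq]$. Then the variance is at most that of GRFs, and is strictly smaller if some offset lies in the interior of this interval.
\end{corollary}

This applies to the ensembles of $\lfloor p^{-1}\rfloor$ walkers in Corollary 3.3 of \citet{qgrf}. It also removes the smallness conditions from their Theorem 3.4, which concerns $pq<\Delta<p$. Finally, the form of the deposits matters only for strictness.

\begin{theorem}[Beyond the regularised Laplacian]\label{thm:general}
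Replace $\psi$ at the nodes $i$ and $j$ by any two square-integrable maps from walks to $\R^D$. Antithetic termination preserves the mean of the dot product of the two features and does not increase its variance.
\end{theorem}

In particular, this applies to the general GRFs of \citet{ggrf} whenever their deposits are square integrable.

\subsubsection{Outline of the proof}

Let $f$ be a real function of a walk. Suppose that both walkers of a pair have reached step $n$, and reveal their two coins. The conditional means of their outputs are $a+\delta\xi_n$ and $a+\delta\xi_n'$, with the same constants $a$ and $\delta$. These have covariance $-\kappa\delta^2$. If either walker stops, no dependence remains. If neither stops, the situation repeats at step $n+1$. The covariance of the outputs is thus a sum of nonpositive terms (App.~\ref{app:pair}).

Taking $f=z^\top\psi$, we see that pairing the walkers cannot increase the second moment of $z^\top\phi(i)$ for any fixed $z$. Once we condition on one factor of $\phi(i)^\top\phi(j)$, that factor is such a fixed vector. We may therefore replace the two GRFs by q-GRFs one at a time (App.~\ref{app:main}).

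\section{Examples}
\label{sec:examples}

The proofs do not depend on this section.

\subsection{The covariance of the two lengths}

Let $p\leq\frac12$ and apply Lemma~\ref{lem:pair} below to $f(\omega)=L$. Here $\delta_n=-1/p$, $\kappa=p^2$ and $r=1-2p$, so $\Cov(L,L')=-1/(2p)$.

As a check, \citet{qgrf} compute $\E[L'\mid L]=r/p+2(r/q)^L$. Since $\E L=q/p$, $\E(r/q)^L=\frac12$ and $\E[L(r/q)^L]=r/(4p)$, their formula gives the covariance $r/(2p)-q/p=-1/(2p)$ as well.

\subsection{Finite and infinite variance}
\label{sec:finite}

Suppose that $|U_{xy}|/P_{xy}\leq a$ on every edge. The deposit at step $n$ then has $L^2$ norm at most $(a/\sqrt q)^n$, so both variances are finite if $a<\sqrt q$. For uniform or weight-proportional transitions we can take $a=d_{\max}\rho(\U)$, where $d_{\max}$ is the largest degree. For small $\rho(\U)$, the strict inequality of Theorem~\ref{thm:main} therefore always holds.

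Small $p$ does not ensure finiteness. Take a path on three nodes with weights $0.9$ and $0.1$ and uniform transitions, so that $\rho(\U)=\sqrt{0.82}<1$. The walk that makes $n$ round trips along the heavier edge and then stops has probability $p(q^2/2)^n$. Its last deposit is $(1.62/q^2)^n$, and all deposits are positive. Hence $\E\|\psi(\omega)\|^2\geq p(1.3122/q^2)^n$ for all $n$. By App.~\ref{app:main}, both estimators have infinite variance for every $p$.

\section{Conclusion}

The advantage of q-GRFs over GRFs follows from the negative covariance of two coins and the bilinearity of the dot product. An argument that uses only these facts is shorter than a computation of the variance. It also applies to all termination probabilities, weights and transition rules at once.

\section{Scope and limitations}

Lemma~\ref{lem:pair} applies to \textbf{any square-integrable statistic} of a geometrically stopped walk, such as the endpoint indicators used to estimate PageRank. Our results compare \textbf{variances of individual kernel entries}, so they do not guarantee gains in nonlinear downstream tasks. Like the original theorem, they require independent walkers for the two factors, and do not cover the biased diagonal estimator that uses one feature twice. We also rely on \textbf{independent trajectories}, which excludes repelling walks.

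\section{Contributions and credit}

The coupling, the original theorem and the threshold $\Delta=p(1-p)$ are due to \citet{qgrf}. One subcase of their proof ends in a sum of squares, which is a spectral counterpart of Eq.~\ref{eq:pair} for GRF deposits. The closest argument to our recursion is the PageRank proof of \citet{repel}, which conditions on a single coupled step after which the walkers are independent. Iterating the law of total covariance is a standard form of the Doob martingale decomposition, and replacing independent inputs one at a time is Lindeberg's device. The property in Lemma~\ref{lem:pair} is a negative analogue of positive definite dependence \citep{shaked}. Our contribution is to establish this property for antithetic termination and to deduce the theorem from it.

\appendix
\section{Appendix: proofs}

\subsection{On the covariance of an antithetic pair}
\label{app:pair}

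\begin{lemma}\label{lem:pair}
Let $\omega,\omega'$ be the walks of an antithetic pair, and let $f$ be a real function with $\E f(\omega)^2<\infty$. Put $\delta_n\coloneqq\E[f(\omega)\mid L=n]-\E[f(\omega)\mid L>n]$. Then, with $r^0=1$,
\begin{equation}\label{eq:pair}
\Cov\bigl(f(\omega),f(\omega')\bigr)=-\kappa\sum_{n\geq0}r^n\delta_n^2\;\leq\;-\kappa\delta_0^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $C_n$ be the covariance of the two values of $f$ when both walkers ignore their coins before time $n$. Each walk then has the law of $\omega$ given $L\geq n$. We want $C_0$.

Condition on $(\xi_n,\xi_n')$, which is independent of the trajectories and of the later coins. The conditional means are $a_n+\delta_n\xi_n$ and $a_n+\delta_n\xi_n'$, where $a_n=\E[f(\omega)\mid L>n]$, and their covariance is $-\kappa\delta_n^2$. If both coins are $0$, the conditional covariance is $C_{n+1}$. Otherwise it is $0$, since one walk is then just the first $n$ steps of its own trajectory, which is independent of the other walker. The law of total covariance gives
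\[
C_n=-\kappa\delta_n^2+rC_{n+1}.
\]
Iterating proves Eq.~\ref{eq:pair}, because by Cauchy--Schwarz the remainder satisfies
\[
r^n|C_n|\leq q^n\,\E[f(\omega)^2\mid L\geq n]=\E[f(\omega)^2\,\mathbb I(L\geq n)]\longrightarrow0. \qedhere
\]
\end{proof}

\subsection{On the variance of q-GRFs (proof of Theorem \ref{thm:main})}
\label{app:main}

Let $A$ and $\widetilde A$ be a GRF and a q-GRF at $i$, and let $B$ and $\widetilde B$ be a GRF and a q-GRF at $j$. Take all four to be independent.

\paragraph{The inequality.}
Assume for now that $\psi(\omega)$ is square integrable for walks from $i$ and from $j$. By independence, both estimators are square integrable with mean $K_{ij}$, so it suffices to compare second moments.

Fix $z\in\R^N$ and let $f=z^\top\psi$. From $z^\top\mu_i=p\,z^\top e_i+q\,\E[f(\omega)\mid L>0]$ we get $\delta_0=z^\top u/q$, where $u\coloneqq e_i-\mu_i$. When we square an average over the walkers, the coupling affects the expectations of only the cross terms within pairs. Lemma~\ref{lem:pair} therefore gives
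\begin{equation}\label{eq:linear}
\E(z^\top\widetilde A)^2-\E(z^\top A)^2
=\frac{2\lfloor m/2\rfloor}{m^2}\Cov\bigl(f(\omega),f(\omega')\bigr)
\leq-\gamma\,(z^\top u)^2\leq0,
\end{equation}
where $\gamma\coloneqq2\lfloor m/2\rfloor\kappa/(mq)^2>0$. Likewise $\E(z^\top\widetilde B)^2\leq\E(z^\top B)^2$. Condition first on $\widetilde A=z$ and then on $B=z$ to obtain
\begin{equation}\label{eq:swap}
\E(\widetilde A^\top\widetilde B)^2\;\leq\;\E(\widetilde A^\top B)^2\;\leq\;\E(A^\top B)^2-\gamma\,\E(B^\top u)^2 .
\end{equation}

\paragraph{Strictness and integrability.}
Both follow from freezing all walkers but one. For any of the four features, consider the event that walker $1$ takes at least one step, walker $2$ (its partner, if paired) takes none, and the remaining walks have some fixed possible outcome. This event has positive probability. Given it, the feature is $\psi(\omega)/m$ plus a constant, where $\omega$ is a single walk conditioned on $L\geq1$.

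Every node $x$ is the endpoint of a walk of length at least $2$ from the starting node, and deleting the last step of that walk changes $\psi$ by a nonzero multiple of $e_x$. So \emph{the values that each feature takes with positive probability span $\R^N$}.

By Eq.~\ref{eq:mean}, $(\I-\U)u=-\U e_i\neq0$, so $u\neq0$. The spanning property gives $\E(B^\top u)^2>0$, and Eq.~\ref{eq:swap} yields the strict inequality.

Finally, suppose that either estimator is square integrable. Conditioning one factor on each of $N$ spanning values shows that the other factor is square integrable. Conditioning on the event above then shows the same for $\psi(\omega)$, which is constant on $\{L=0\}$. Our assumption thus holds unless both variances are infinite. \qed

\subsection{Other couplings and deposits (proofs of Corollary \ref{cor:offsets} and Theorem \ref{thm:general})}

The identity in Eq.~\ref{eq:pair} holds for any offset $\Delta$, with $\kappa$ replaced by $\kappa(\Delta)\coloneqq-\Cov(\xi_n,\xi_n')$. Indeed, its proof uses only that the pairs of coins are i.i.d.\ with Bernoulli$(p)$ marginals. Put $s=\min(p,q)$. Two arcs of length $s$ on a circle of length $1$, offset by $\Delta\leq\frac12$, overlap in length $\max(s-\Delta,0)$. Hence
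\[
\kappa(\Delta)=\kappa(1-\Delta)=s^2-\max(s-\Delta,0)\qquad(0\leq\Delta\leq\tfrac12).
\]
Since $s-s^2=pq$, this is nonnegative on $[pq,1-pq]$ and positive in its interior. The bounds in Eqs~\ref{eq:linear} and \ref{eq:swap} now hold with $\gamma=2(mq)^{-2}\sum\kappa(\Delta)$, where the sum runs over unordered pairs of walkers that share a group. This proves Corollary~\ref{cor:offsets}. \qed

For Theorem~\ref{thm:general}, the mean is preserved because each walker keeps its law and the two features are independent. Lemma~\ref{lem:pair} applies to any square-integrable $f$, so Eqs~\ref{eq:linear} and \ref{eq:swap} hold with the terms involving $\gamma$ omitted. \qed

\subsection{What about the perturbative step?}

The proof above also bypasses a step of the original argument that does not hold as written. In its `same-different' case, \citet{qgrf} ask for negative definiteness of the matrix
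\[
J_{ab}=-(1-c)\,\frac{\lambda_a\lambda_b}{(1-\lambda_a)^2(1-\lambda_b)^2}\,h(\lambda_a\lambda_b),
\qquad h(x)=\frac{1-x}{1-cx},\qquad c=\frac{1-2p}{q^2},
\]
where $0<p\leq\frac12$ and the $\lambda_a$ are the eigenvalues of $\U$. They appeal to Weyl's inequality for small $p$ or $\rho(\U)$, but the leading term has rank one.

In fact $\mathbf J$ is indefinite. For a graph without loops, $\U$ has trace zero, so it has eigenvalues $\lambda_a>0>\lambda_b$. We have $0<h<1$ on $(0,1)$ and $h>1$ on $(-1,0)$. Therefore $h(\lambda_a^2)h(\lambda_b^2)-h(\lambda_a\lambda_b)^2<0$, and the corresponding $2\times2$ principal minor of $\mathbf J$ is negative. Definiteness of $\mathbf J$ was only a sufficient condition, and Theorem~\ref{thm:main} confirms the variance reduction that it was meant to establish.

\end{document}
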